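# The Price of One Model per Backup in Bounded-Parameter POMDPs with Imprecise Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

The modified value iteration of Ni and Liu for bounded-parameter POMDPs (BPOMDPs) keeps its vector sets small by evaluating different policy trees under different models. We ask how small these sets can be kept if all trees in one backup must share a model, which the planner may choose anew for each backup. For BPOMDPs whose reward intervals all have positive length, we determine the worst-case growth rate exactly: it is $|\Omega|^{|S|-1}$ per backup, where $S$ and $\Omega$ are the sets of states and observations. The number of actions does not enter, provided that there are at least two. For the upper bound, we add a fresh, arbitrarily small random bonus to the reward of each action. For any fixed BPOMDP, this leaves at most $|\Omega|^{(|S|-1)t}e^{O(\sqrt{t\log t})}$ vectors in expectation after $t$ backups. For the lower bound, given any $\nu<|\Omega|$, we construct a BPOMDP in which every sequence of models produces at least $\nu^{(|S|-1)t}$ vectors for all large $t$. With three or more states, every parameter of this BPOMDP is imprecise.

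## Introduction

A BPOMDP describes a planning problem whose probabilities and rewards are known only to lie in intervals. Ni and Liu (2008), who introduced the model, noticed that this ignorance can save computation. Any POMDP within the intervals might be the true one, so the planner may work with those that make the value function simple.

Their method uses two kinds of freedom. The planner chooses a model, and it may also choose different models for the policy trees compared within one backup. They acknowledge that a common model would be the intuitive choice, and they give it up to obtain smaller vector sets. This has a cost in interpretation, since the resulting function need not be the optimal value function of any sequence of admissible models. It is therefore natural to ask what the first kind of freedom achieves alone.

In this paper, we call a run *consistent* if each backup uses a single model. We study BPOMDPs with *imprecise rewards*, meaning that every reward interval has positive length. For these, two models per backup suffice to keep the number of vectors bounded. One model per backup behaves quite differently.

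First, a good choice of models removes the actions from the growth rate. A fixed guess can produce $|A|^t$ vectors with only three states and one observation. We give a randomized rule that produces at most $|\Omega|^{(|S|-1)t}e^{o(t)}$ vectors, however narrow the reward intervals are. With one observation, the growth is thus subexponential.

Second, no choice of models can guarantee a smaller base. For $|S|,|A|,|\Omega|\ge2$, we construct BPOMDPs in which all consistent runs grow at a rate arbitrarily close to $|\Omega|^{|S|-1}$ or faster. For $|S|\ge3$, the planner may adjust every parameter at every step, and it still cannot avoid this growth.

## Related Work

Interval models were studied for fully observable processes by Givan, Leach, and Dean (2000), and imprecise POMDPs by Itoh and Nakamura (2007). Dujardin, Dietterich, and Chadès (2017) seek small vector sets that approximate the value function of a given POMDP. In our problem the representation must be exact, and the model is what may vary.

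The usual bound for exact value iteration is doubly exponential in the horizon, although singly exponential growth is observed in practice (Pineau, Gordon, and Thrun 2006). Singly exponential growth is not itself our contribution: for a fixed rational model, it follows by counting denominators. Our concern is the exact base when the models are chosen well.

The proofs draw on several earlier ideas. Weibel (2012) bounded the vertices of a large Minkowski sum by those of its small subsums, using an extreme point as a witness. Montúfar, Ren, and Zhang (2022) extended his result and applied it to maxout networks. Lemma 1 is a form of this principle. The use of noise to make near-ties rare comes from smoothed analysis (Beier and Vöcking 2006), which has recently been applied to value iteration in fully observable games (Loff and Skomra 2026). Lemma 3 adapts the argument behind Beck's (1983) theorem. The lower-bound construction combines contracting coordinates with one that can be steered, in the spirit of the blenders of Bonatti and Díaz (1996).

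## BPOMDP Overview

A POMDP is a tuple $M=\langle S,A,\Omega,T,O,R,\gamma\rangle$, with finite sets $S,A,\Omega$, transition probabilities $T(s,a,s')$, observation probabilities $O(s',a,o)$ and rewards $R(s,a)$. We take $0<\gamma<1$ and write
$$n=|S|\ge2,\qquad d=n-1.$$
Let $P_{a,o}$ be the matrix with entries $T(s,a,s')O(s',a,o)$.

A BPOMDP $\tilde M$ assigns a bounded closed interval to each entry of $T$, $O$ and $R$. Its members are the POMDPs that respect these intervals. Let $B$ be the largest admissible absolute reward divided by $1-\gamma$. Every value vector considered below has entries in $[-B,B]$.

Let $f$ be a maximum of finitely many affine functions on an open convex subset of $\mathbb R^d$. A *region* of $f$ is a nonempty interior of a set $\{f=\alpha\}$ with $\alpha$ affine. Regions are convex and pairwise disjoint, and $\operatorname{reg}(f)$ denotes their number. On the open belief simplex, $\operatorname{reg}(f)$ is the size of the *parsimonious representation* (PR), the smallest vector set representing $f$. We use two elementary facts.

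- **(R1)** $\operatorname{reg}(\max_i f_i)\le\sum_i\operatorname{reg}(f_i)$.
- **(R2)** The regions of a positive combination of the $f_i$ are the nonempty intersections of one region from each $f_i$. Indeed, a sum of convex functions is affine on a convex set only if every summand is.

## Consistent Value Iteration

### Framework

A *consistent run* is given by a sequence $M_1,M_2,\ldots$ of members of $\tilde M$. Starting from $V_0=0$, it computes, for nonnegative row vectors $x$,
$$Q_t^a(x)=x\cdot R_t(\cdot,a)+\gamma\sum_{o}V_{t-1}(xP^t_{a,o}),\qquad V_t=\max_aQ^a_t, \tag{1}$$
where $R_t$ and $P^t_{a,o}$ belong to $M_t$. These functions are positively homogeneous. Let $\Gamma_t$ and $\Gamma_t^a$ be the PRs of $V_t$ and $Q_t^a$, so that $|\Gamma_t|\le\sum_a|\Gamma_t^a|$. In the terminology of Ni and Liu, each iteration runs *Backup with Given Model* and takes the U-set equal to the L-set.

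The *consistent growth rate* of $\tilde M$ is
$$\operatorname{gr}(\tilde M)=\inf_{M_1,M_2,\ldots\in\tilde M}\ \limsup_{t\to\infty}|\Gamma_t|^{1/t}.$$

For comparison, ordinary rounding shows what two models per backup can do. Suppose that the reward functions $R$ and $R+\delta$ are both admissible. Back up all trees with $R$, and divide $[-B,B]^n$ into cubes of side at most $\delta/2$. In each occupied cube, back up one tree with $R+\delta$ instead. Its vector then dominates the others in the cube. At most $\lceil4B/\delta\rceil^n$ vectors survive pruning, at every horizon.

### The Cost of a Fixed Guess

The following example shows that the choice of models matters.

**Proposition 1** *For any $|A|$, $|\Omega|$ and $\gamma$, there is a three-state POMDP whose exact value iteration has $|\Gamma_t|=|A|^t$ for all $t$.*

*Proof.* Let $A=\{0,\ldots,k-1\}$. Make the observations uniform, so that only the $k^t$ action sequences matter. Describe a belief by $(p,q)=(b(1)-\frac13,\,b(2)-\frac13)$. Action $a$ earns $2aq-a^2p$ and moves the belief to $\lambda\,(p,\,4k(q-ap))$. For small $\lambda>0$, this map is given by a stochastic matrix.

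When $p>0$, put $\theta=q/p$. The reward is $p(\theta^2-(\theta-a)^2)$, and $\theta$ becomes $4k(\theta-a)$. Given $a_1,\ldots,a_t$, start with small $p>0$ and $\theta=\sum_ia_i(4k)^{1-i}$. Along this sequence, $0\le\theta-a_j<1/4$ at step $j$. A first deviation at that step loses more than $p/2$ immediately, where $p$ is the current value. Under any continuation, the later rewards total at most $k^3p\sum_{i\ge1}(4k^2\lambda)^i$ in absolute value. This is less than $p/4$ for small $\lambda$. Hence every sequence is uniquely optimal at some belief. $\square$

## The Dithered Value Iteration Algorithm

Let $\tilde M$ have imprecise rewards. Choose a member with parameters $T,O,R$, and a number $\delta>0$ such that $R+\delta$ is also admissible. The algorithm in Table 1 produces a consistent run. It does not need to know the horizon.

```
Γ = {0}
for t = 1, 2, ...
   draw ξ(t,a) uniformly from [0,δ], independently for each a
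   R_t(s,a) = R(s,a) + ξ(t,a)
   Γ = exact pruned backup of Γ under (T, O, R_t)
end
```
Table 1: Dithered value iteration

### Regions of a Sum

**Lemma 1** *Let $f_i$, for $i$ in a nonempty finite set $I$, be convex piecewise affine functions on an open convex subset of $\mathbb R^d$. Let $\mathcal J$ be a family of subsets of $I$ such that every subset of size at most $d$ is contained in a member of $\mathcal J$. Then*
$$\operatorname{reg}\Big(\sum_{i\in I}f_i\Big)\le\sum_{J\in\mathcal J}\operatorname{reg}\Big(\sum_{i\in J}f_i\Big).$$

*Proof.* Mark one point in each region of the full sum. For a region $Y$ of some $f_i$, let $K(Y)\subset Y$ be the convex hull of the marked points in $Y$. For a region $Z=\bigcap_iY_i$ of the full sum, let $x_Z$ be the lexicographically smallest point of the nonempty compact set $\bigcap_iK(Y_i)$.

The points lexicographically below $x_Z$ form a convex set $\Lambda$, and $\Lambda\cap\bigcap_iK(Y_i)=\emptyset$. By Helly's theorem, at most $d+1$ of these sets already have empty intersection. One of them must be $\Lambda$. Thus, for some $J\in\mathcal J$, the point $x_Z$ is the smallest point of $\bigcap_{i\in J}K(Y_i)$.

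Assign to $Z$ this $J$ and the region $\bigcap_{i\in J}Y_i$ of the corresponding subsum. These data determine $Y_i$ for $i\in J$, hence $x_Z$, and hence $Z$. The assignment is injective. $\square$

### Cells That Stay Small

For a history $h=a_1o_1\cdots a_\ell o_\ell$, write $|h|=\ell$ and $P_h=P_{a_1,o_1}\cdots P_{a_\ell,o_\ell}$. Let $\mu$ be the smallest positive entry of the matrices $P_{a,o}$.

**Lemma 2** *Let $0<\rho<1$ and $N_\rho=\lceil(t\ln(1/\mu)+\ln(1/\rho))/\rho\rceil$. The belief simplex can be cut by hyperplanes into at most $(2N_\rho+2)^{n^2}$ open convex cells with the following property. If $b,b'$ lie in one cell, $|h|\le t$ and $P_h\ne0$, then*
$$\left\|\frac{bP_h}{\|bP_h\|_1}-\frac{b'P_h}{\|b'P_h\|_1}\right\|_1\le2(n+2)\rho .$$

*Proof.* Use the hyperplanes $b(s)=e^{k\rho}b(s')$ for $s\ne s'$ and integers $|k|\le N_\rho$. A cell confines each ratio to one of $2N_\rho+2$ intervals, which gives the count.

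Among the states with a nonzero row in $P_h$, let $s_0$ have the largest probability. This state is the same throughout the cell. Rescale $b$ and $b'$ so that $b(s_0)=b'(s_0)=1$. At any state $s$ with a nonzero row, either both entries are at most $\rho\mu^t$, or their ratio lies in $[e^{-\rho},e^\rho]$. Thus $|b(s)-b'(s)|\le2\rho\,b(s)+\rho\mu^t$.

The row sums of $P_h$ are at most one, and $\|bP_h\|_1\ge\mu^t$. Therefore $\|bP_h-b'P_h\|_1\le(n+2)\rho\|bP_h\|_1$. Normalization costs at most a further factor of two. $\square$

### Computational Complexity

**Theorem 1** *For every BPOMDP with imprecise rewards, and every choice of $T,O,R,\delta$ as above, there is a constant $C$ such that dithered value iteration satisfies*
$$\mathbb E\sum_a|\Gamma_t^a|\le|\Omega|^{dt}\exp\big(C\sqrt{t\ln t}\big)\qquad(t\ge2).$$
*Almost surely, $|\Gamma_t|$ satisfies the same bound for all sufficiently large $t$.*

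*Proof.* Fix $t$, and put
$$\psi=\sqrt{t\ln t},\qquad c=\frac{4(n+2)|A|^2B}{\delta},\qquad D=t\,(d|A|)^d,\qquad \rho=\frac{e^{-\psi}}{cdD}.$$
Lemma 2 gives $e^{O(\psi)}$ cells, which do not depend on the random bonuses. Fix one cell and a point $b_0$ in it. Until the last step, regions are counted inside this cell.

**Step 1: Contested histories.** Call $h$ *contested* if $|h|<t$, $P_h\ne0$, and the values $Q^a_{t-|h|}$ of two distinct actions differ by at most $4(n+2)B\rho$ at the belief $b_0P_h/\|b_0P_h\|_1$.

Put $j=t-|h|$. This event depends only on the bonuses of backups $1,\ldots,j$. Given those of the first $j-1$ backups, the action values at this belief are constants plus independent uniform variables on $[0,\delta]$. A union bound over pairs of actions gives
$$\Pr(h\text{ is contested}\mid\text{bonuses of backups }1,\ldots,j-1)\le c\rho. \tag{2}$$

Define $f_h(b)=V_{t-|h|}(bP_h)$. Suppose that $h$ is uncontested and $|h|<t$. Each $Q_j^a$ is $B$-Lipschitz in the $\ell_1$ norm, so by Lemma 2 one action $a(h)$ is optimal after $h$ throughout the cell. If $P_h=0$, let $a(h)$ be any fixed action. In both cases,
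$$f_h=\text{an affine function}+\gamma\sum_of_{h\,a(h)\,o}. \tag{3}$$

**Step 2: Passing to the next contested history.** A *tuple* is a list $H=(h_1,\ldots,h_d)$ of histories with a common length $\ell<t$, called its depth. Repetitions are allowed. A tuple is contested if one of its members is. For $\mathbf a\in A^d$, put
$$f_H=\sum_if_{h_i},\qquad g_{H,\mathbf a}(b)=\sum_iQ^{a_i}_{t-\ell}(bP_{h_i}),\qquad \Phi(H)=\sum_{\mathbf a}\operatorname{reg}(g_{H,\mathbf a}).$$
Since $f_H=\max_{\mathbf a}g_{H,\mathbf a}$, (R1) gives $\operatorname{reg}(f_H)\le\Phi(H)$.

Given $(H,\mathbf a)$, grow a forest whose roots are the histories $h_ia_io$, for all $i$ and $o$. Every uncontested node $h$ with $|h|<t$ receives the children $h\,a(h)\,o$. Other nodes are leaves. Let $F$ be the set of contested leaves. By (3), $g_{H,\mathbf a}$ is an affine function plus a positive combination of the $f_h$ with $h\in F$.

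A *successor* of $(H,\mathbf a)$ is a contested tuple $H'$ of nodes of this forest. Let $F(H')$ consist of the members of $F$ that equal or extend a member of $H'$. Again by (3), $f_{H'}$ is an affine function plus a positive combination of the $f_h$ with $h\in F(H')$.

Every nonempty $J\subset F$ with $|J|\le d$ lies in some $F(H')$. To see this, truncate all members of $J$ to the length of a shortest one, and pad the list by repetition. The resulting tuple contains that shortest member, so it is contested. Lemma 1 and (R2) now give
$$\Phi(H)\le\sum_{\mathbf a}\Big(1+\sum_{H'\text{ successor of }(H,\mathbf a)}\Phi(H')\Big), \tag{4}$$
where the term 1 covers the case $F=\emptyset$.

**Step 3: Counting chains.** Let $H_0$ consist of $d$ empty histories. A *$k$-chain* is a sequence $(H_0,\mathbf a_0,\ldots,H_k,\mathbf a_k)$ in which each $H_{i+1}$ is a successor of $(H_i,\mathbf a_i)$. Let $X_k$ be the number of $k$-chains. We have $g_{H_0,(a,\ldots,a)}=dQ_t^a$, so iterating (4) yields
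$$\sum_a\operatorname{reg}(Q_t^a)\le\Phi(H_0)\le\sum_{k\ge0}X_k.$$

We bound $X_k$ in two ways. There are at most $t^k$ choices for the depths $0=\ell_0<\ell_1<\cdots<\ell_k<t$, and $|A|^{d(k+1)}$ choices for the $\mathbf a_i$. A member of $H_{i+1}$ is specified by an index into $H_i$ and by $\ell_{i+1}-\ell_i$ observations, because the forest determines the intervening actions. Hence, for every outcome of the bonuses,
$$X_k\le|A|^dD^k|\Omega|^{dt}. \tag{5}$$

If the intervening actions are also listed, we obtain a nonrandom collection of at most $|A|^dD^k(|A||\Omega|)^{dt}$ candidates that contains every possible $k$-chain. A candidate can be a chain only if $H_1,\ldots,H_k$ are all contested. Their depths are distinct, so (2) and successive conditioning bound this probability by $(dc\rho)^k$. Therefore
$$\mathbb EX_k\le|A|^d|\Omega|^{dt}\,|A|^{dt}e^{-\psi k}. \tag{6}$$

Let $k_0=\lceil dt\ln|A|/\psi\rceil$. Apply (5) for $k\le k_0$ and (6) for $k>k_0$. As $\psi>1$,
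$$\mathbb E\sum_kX_k\le|A|^d|\Omega|^{dt}\big((k_0+1)D^{k_0}+1\big)=|\Omega|^{dt}e^{O(\psi)}.$$

**Step 4: Conclusion.** Summing over the cells proves the bound in expectation. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|\Gamma_t|$ exceeds $t^2$ times this bound only finitely often. Enlarging $C$ absorbs the factor $t^2$. $\square$

For the model of Proposition 1 with one observation, arbitrarily small dithering thus reduces $|A|^t$ vectors to $e^{O(\sqrt{t\log t})}$.

## The Lower Bound for Consistent Runs

A lower bound for all consistent runs cannot appeal to general position. The planner may tune each model so that boundaries between regions coincide or pass through common points. The next lemma limits the gain from common points.

### Cells of an Arrangement

We use the theorem of Szemerédi and Trotter (1983): for $N$ points in the plane and $k\ge2$, the number of lines containing at least $k$ of them is $O(N^2/k^3+N/k)$. By generic projection, it also holds in real projective spaces of higher dimension.

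**Lemma 3** *For each $d\ge1$ there are $\beta_d,\chi_d>0$ with the following property. Let $U\subset\mathbb R^d$ be open and convex, and let $\mathcal H_1,\ldots,\mathcal H_d$ be sets of $N$ hyperplanes each. Suppose that*

1. *any $d$ hyperplanes, one from each set, meet in a single point, which lies in $U$;*
2. *no point of $U$ lies on more than $\beta_dN$ members of any one set.*

*Then the hyperplanes cut $U$ into at least $\chi_dN^d$ cells.*

*Proof.* For $d=1$, take $\beta_1=\chi_1=1$. Let $d\ge2$. For $E\in\mathcal H_1$ and $E'\in\mathcal H_j$ with $j\ge2$, the flat $E\cap E'$ has codimension two and meets $U$. It is therefore contained in at most $d\beta_dN$ of our hyperplanes. Call the pair *heavy* if this flat is contained in at least $k$ of them.

Under projective duality, hyperplanes become points and these flats become lines. Apply the Szemerédi–Trotter bound to the dyadic ranges of multiplicity between $k$ and $d\beta_dN$. The number of heavy pairs is then
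$$O\big(d^2(1/k+\beta_d)N^2\big).$$
Choose $k$ large, and then $\beta_d\le\beta_{d-1}/(2k)$ small, so that this number is at most $N^2/4$.

At least $N/2$ members $E$ of $\mathcal H_1$ belong to at most $N/2$ heavy pairs. On such an $E$, each $\mathcal H_j$ with $j\ge2$ has at least $N'=\lceil N/(2k)\rceil$ distinct traces. Keep $N'$ traces from each set. They satisfy both hypotheses in $E\cap U$, since $\beta_dN\le\beta_{d-1}N'$. By induction, they cut $E\cap U$ into at least $\chi_{d-1}(N')^{d-1}$ cells.

Now insert $\mathcal H_2,\ldots,\mathcal H_d$ first, and then the members of $\mathcal H_1$ one at a time. Inserting $E$ adds one cell for each cell that the earlier hyperplanes induce on $E\cap U$. Thus $\chi_d=\chi_{d-1}/(2(2k)^{d-1})$ suffices. $\square$

### A BPOMDP with No Cheap Consistent Run

**Theorem 2** *Let $|S|,|A|,|\Omega|\ge2$, $0<\gamma<1$ and $1<\nu<|\Omega|$. There are a BPOMDP of these sizes with imprecise rewards and an integer $t_0$ such that every consistent run satisfies*
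$$|\Gamma_t|\ge\nu^{dt}\qquad(t\ge t_0).$$
*If $|S|\ge3$, all transition and observation intervals can also be given positive length.*

*Proof.* We describe a nominal POMDP and allow every entry to vary by at most $\epsilon$, with probabilities restricted to $[0,1]$. The number $\epsilon>0$ is chosen last. For $n=2$, Step 6 passes to a smaller BPOMDP.

**Step 1: The nominal model.** Let $S=\{0,\ldots,d\}$ and $\Omega=\{1,\ldots,m\}$. For a rational $\kappa\in(0,\frac14]$ to be chosen, put
$$r=\frac1{4m},\qquad\tau_i=\frac r{4i},\qquad c_o=\frac{2o}{m+1},\qquad\eta_o=1+\kappa\,\frac{2o-m-1}{m-1}.$$

Under the action *wait*, states $0$ and $d$ are absorbing. A state $0<i<d$ stays in place with probability $\tau_i$ and otherwise moves to $0$. Observation $o$ has probability $1/m$ in state $0$, $c_o/m$ in states $0<i<d$, and $\eta_o/m$ in state $d$. The reward is $0$ in state $d$ and $2/\gamma$ elsewhere.

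The action *stop* moves to $d$ and gives a uniform observation. Its reward vector is that of *wait* plus $(1,\ldots,1,-1)$. Any further actions move like *stop* and have reward $-2$.

For $t\ge2$, always waiting is better by at least 1, in every state, than any tree that starts with another action. For $t=1$, the same holds against the further actions. Since $\gamma<1$, changing the models by at most $\epsilon$ changes the value of a tree by $O(\epsilon)$, uniformly in the tree, the horizon and the run. These dominations therefore persist for small $\epsilon$.

Fix a consistent run. Let $v=R_1(\cdot,\textit{stop})-R_1(\cdot,\textit{wait})$, and write $P^j_o$ for the matrices of *wait* in $M_j$. By (1),
$$V_t(b)=\text{a linear function}+\gamma^{t-1}\sum_{w\in\Omega^{t-1}}\max(0,\,b\cdot v^w),\qquad v^w=P^t_{w_{t-1}}\cdots P^2_{w_1}v.$$
By (R2), $|\Gamma_t|$ is the number of cells into which the hyperplanes $b\cdot v^w=0$ cut the open simplex.

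The coordinates $u_i=b(i)/b(d)$, $0\le i<d$, identify the open simplex with $(0,\infty)^d$. Say that a positive multiple of $(1,x_1,\ldots,x_{d-1},-z)$ has *coordinates* $(x,z)$. Its hyperplane is
$$E(x,z)=\Big\{u:\ u_0+\sum_{0<i<d}x_iu_i=z\Big\}.$$
The nominal matrix for observation $o$ acts on these coordinates by
$$(x,z)\mapsto(\phi_o(x),\eta_oz),\qquad\phi_o(x)_i=1+\tau_i(c_ox_i-1).$$

**Step 2: Target hyperplanes.** Suppose $d\ge2$. Put $X=[1-r,1+r]^{d-1}$, with the maximum norm. Each $\phi_o$ is a contraction of $X$ into its interior. The images are pairwise disjoint, because $c_o(1+r)<c_{o+1}(1-r)$.

The fixed point $y^o$ of $\phi_o$ has entries $(1-\tau_i)/(1-\tau_ic_o)$. For $j=1,\ldots,d$, let $x^j$ be the result of applying $\phi_1$ to $y^2$ a total of $j$ times. Then
$$x_i^j=y_i^1+(\tau_ic_1)^j(y_i^2-y_i^1).$$
Here $y_i^2\neq y_i^1$, and the numbers $1,\tau_1c_1,\ldots,\tau_{d-1}c_1$ are distinct and nonzero. By the Vandermonde determinant, the vectors $(1,x^j)$ are linearly independent. With $z^j=1+\sum_ix_i^j\in(1,2d)$, the hyperplanes $E(x^j,z^j)$ therefore meet exactly at $(1,\ldots,1)$.

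Let $U=(0,2)^d$ and $q=\lceil1/\beta_d\rceil$. For each $j$, choose distinct numbers $z^{j,1},\ldots,z^{j,q}\in(1,2d)$ near $z^j$. Define the *bundle*
$$\mathcal B_{j,k}=\{E(x,z):\ \|x-x^j\|\le\sigma,\ |\ln z-\ln z^{j,k}|\le\sigma\}.$$
If the $z^{j,k}$ are near enough to $z^j$, and $\sigma\in(0,1]$ is then small enough, continuity gives:

- **(a)** any $d$ hyperplanes, one from a bundle for each $j$, meet in a single point, which lies in $U$;
- **(b)** hyperplanes from $\mathcal B_{j,k}$ and $\mathcal B_{j,k'}$, with $k\ne k'$, do not meet in $U$.

Choose $\ell\ge d$ so large that, for each $j$, applying $\phi_2$ a total of $\ell-j$ times and then $\phi_1$ a total of $j$ times brings all of $X$ within $\sigma/2$ of $x^j$. Call this word of length $\ell$ the *$j$th suffix*.

If $d=1$, there is no coordinate $x$. In that case take one bundle, with $z^{1,1}=1$, $\sigma=1/2$ and $\ell=0$.

**Step 3: The remaining constants.** A word of length $L$ is *balanced* if each symbol occurs $L/m$ times. When $m$ divides $L$, the number $W$ of balanced words is at least $m^L/(L+1)^m$. Fix such an $L$ with $W>\nu^{L+1}$.

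Since $\sum_o\ln\eta_o=O(\kappa^2)$, we can choose $\kappa$ so that
$$\frac Lm\Big|\sum_o\ln\eta_o\Big|\le\frac\kappa8,\qquad4\kappa(\ell+L+1)\le\sigma. \tag{7}$$
Next choose $\zeta>0$ with $(L+1)\zeta\le\kappa/8$ and $\ell\zeta\le\sigma/2$. For $d\ge2$, require also that the closed $\zeta$-neighborhoods of the sets $\phi_o(X)$ be disjoint and contained in $X$.

Let $\mathcal D$ be the compact set of pairs $(x,z)$ with $x\in X$ and $-1\le\ln z\le\ln(2d)+1$. For small $\epsilon$, every run has the following properties.

- Every $P_o^j$ is invertible, since the nominal matrices are triangular with positive diagonal.
- The vector $v$ has coordinates with $x\in X$ and $|\ln z|\le\kappa$.
- Each $P_o^j$ sends a vector with coordinates $(x,z)\in\mathcal D$ to one with coordinates $(x',z')$ satisfying
$$\|x'-\phi_o(x)\|\le\zeta,\qquad|\ln z'-\ln(\eta_oz)|\le\zeta. \tag{8}$$

**Step 4: Many words reach each bundle.** Fix $\mathcal B_{j,k}$, and let $K=\lfloor(t-1-\ell)/(L+1)\rfloor$. We build words of length $t-1$ in the order in which their matrices act on $v$. A word consists of at most $L$ padding symbols equal to 1, then $K$ *rounds*, and then the $j$th suffix. A round is an arbitrary balanced word followed by one steering symbol. That symbol is $m$ if $z<z^{j,k}$ at the start of the round, and $1$ otherwise. This gives $W^K$ distinct words.

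As long as the coordinates stay in $\mathcal D$, each symbol changes $\ln z$ by at most $2\kappa$. Both $\ln\eta_m$ and $-\ln\eta_1$ lie in $[3\kappa/4,5\kappa/4]$. By (7) and (8), a round therefore moves $\ln z$ in the direction of $\ln z^{j,k}$ by an amount in $[\kappa/2,3\kappa/2]$.

Consequently, at the start and end of every round, $\ln z$ is within $(2L+1)\kappa$ of $[0,\ln(2d)]$. At all other times it is within $4\kappa(\ell+L+1)\le1$ of this interval. Also, $x$ remains in $X$ by (8). By induction on the number of symbols, the coordinates never leave $\mathcal D$.

After a number of rounds that is bounded independently of the run, every round ends with $|\ln z-\ln z^{j,k}|\le3\kappa/2$. The suffix changes $\ln z$ by at most $2\kappa\ell$. It also brings $x$ within $\sigma/2+\ell\zeta\le\sigma$ of $x^j$. Hence, for large $t$, all $W^K$ words give hyperplanes in $\mathcal B_{j,k}$.

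**Step 5: Three or more states.** These hyperplanes are distinct. Indeed, a hyperplane determines $(x,z)$. By (8) and the disjointness of the neighborhoods, $x$ determines the last symbol. Inverting the corresponding matrix recovers the previous coordinates, and repeating this recovers the word.

Let $\mathcal H_j$ collect the hyperplanes obtained for $\mathcal B_{j,1},\ldots,\mathcal B_{j,q}$. By (a) and (b), it has $N=qW^K$ members, and each point of $U$ lies on at most $N/q\le\beta_dN$ of them. Lemma 3 gives $|\Gamma_t|\ge\chi_dW^{dK}$. Since $W>\nu^{L+1}$, this is at least $\nu^{dt}$ for all large $t$, uniformly over runs.

**Step 6: Two states.** Choose a transcendental $\tau\in(0,\min(\epsilon,1))$. Keep the reward intervals and fix all probabilities at their nominal values, except that *wait* now moves state 1 to state 0 with probability $\tau$. All members are within $\epsilon$ of the nominal model, so Steps 1–4 apply.

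With $\lambda=1-\tau$, the update is exactly $z\mapsto\lambda\eta_oz-\tau$. A word $w$ of length $N=t-1$ sends the initial coordinate $z_0$ to
$$z_0\lambda^N\prod_{i=1}^N\eta_{w_i}-\tau\big(1+\lambda\eta_{w_N}+\lambda^2\eta_{w_N}\eta_{w_{N-1}}+\cdots+\lambda^{N-1}\eta_{w_N}\cdots\eta_{w_2}\big).$$
The first term depends only on the symbol counts, so it takes at most $t^m$ values. The expression in parentheses determines $w_2,\ldots,w_N$, because $\lambda$ is transcendental and the $\eta_o$ are distinct positive rationals. Thus at most $mt^m$ words give the same $z$. The words of Step 4 have $z>0$, so their hyperplanes are points of the open simplex. It follows that $|\Gamma_t|\ge W^K/(mt^m)\ge\nu^t$ for all large $t$. $\square$

Applied to constant runs, Theorem 2 gives, for $|S|\ge3$, a nonempty open set of ordinary POMDPs that all need $\nu^{dt}$ vectors at large horizons. Together with Theorem 1, it answers our question.

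**Corollary 1** *Fix $|S|\ge2$, $|A|\ge2$, $|\Omega|\ge1$ and $0<\gamma<1$. Over the BPOMDPs of these sizes with imprecise rewards,*
$$\sup_{\tilde M}\operatorname{gr}(\tilde M)=|\Omega|^{|S|-1}.$$
*For $|S|\ge3$ and $|\Omega|\ge2$, the supremum is unchanged if all intervals are required to have positive length.*

*Proof.* Theorem 1 gives the upper bound. For $|\Omega|\ge2$, let $\nu\uparrow|\Omega|$ in Theorem 2. For $|\Omega|=1$, use $|\Gamma_t|\ge1$. $\square$

## Conclusions and Future Work

We have separated the two ways in which imprecise rewards can simplify value iteration. Choosing one model per backup removes the number of actions from the exponential growth rate, and leaves the worst-case base $|\Omega|^{|S|-1}$. Allowing a second model per backup removes the growth altogether. Ni and Liu's decision to mix models is therefore necessary, in the worst case, for avoiding exponential growth when there are at least two observations.

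The results are asymptotic, and we make no claim about performance at short horizons. Three questions remain open here. Theorem 1 draws fresh bonuses at each backup, and we do not know whether one suitably chosen stationary model always achieves the same rate. It also does not cover BPOMDPs whose rewards are precise. Finally, for two states our lower bound keeps the probabilities precise, and the rate when they too are imprecise is undetermined.
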